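# Feedback Can Hide the Influence Graph of a Monotone Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the influence graph of a binary Markov process with memory on $n$ nodes. Each node responds to at most $k$ past values through an unknown nondecreasing rule. Monotonicity excludes noisy parities, the usual obstacle to efficient learning, but we show that it does not make learning efficient. For an absolute constant $c>0$, we construct a monotone process that mixes in two steps and whose graph is determined by $O(\log n)$ observed steps. Yet finding even one edge takes $n^{k^c}$ statistical queries, or as many exact entropy evaluations on sets of up to $\sqrt n$ nodes. We also show that feedback is necessary for this hardness. If the nodes can be ordered so that each has at most $\kappa$ inputs from later nodes, then the graph can be learned from $O(\log n)$ steps in time $O(n^{\kappa+3}\log n)$. This holds for every fixed in-degree and memory, with no mixing assumption.

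## I. Introduction

A basic task in the analysis of a high-dimensional time series is to find out which variables drive which. Bagewadi and Chatterjee [1] study this task for a network in which node $v$ has a hidden parameter $X_v(t)$ and emits Bernoulli$(X_v(t))$ bits. The parameter is a positively weighted average of recent emissions of the neighbors of $v$. They recover the graph from logarithmically many steps with a greedy entropy algorithm, whose running time has an exponent independent of the degree. Their guarantee needs a spectral condition and a non-degeneracy assumption. They derive a special case of the latter from the form of the dynamics.

Some assumption on the rules is needed, since a rule could be a noisy parity of unknown inputs. The natural candidate is *monotonicity*: a one emitted by a neighbor never makes a one less likely. In the following applications, the direction of influence is often known while its functional form is not.

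**Social networks:** Adoption by a contact encourages adoption, through an unknown mixture of thresholds and saturation [6].

**Brain and biological networks:** Excitatory inputs and gene activators have a definite sign but combine nonlinearly.

**Financial risk analysis:** Distress at a counterparty raises the risk of distress.

We ask whether positive influence, together with fast mixing, suffices for efficient learning.

### A. Main Contribution

The answer is no, for every algorithm in two broad query models. Our main result is an exact construction (Theorem 2). For every large $r$, there is a monotone network driven by a core of $r^{O(1)}$ nodes with the following property. Observe any $r$ core nodes and all other nodes, for all time. Their joint law is *exactly* that of nodes that do not influence one another and merely follow a common external signal. Every core node is observed, and the only secret is which nodes form the core. This gives a lower bound of $n^{k^{\Omega(1)}}$ queries (Theorem 3).

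We complement this with an algorithm for arbitrary monotone rules whose exponent depends only on the amount of feedback $\kappa$ (Theorem 1). The worst-case query complexity is therefore $n^{\kappa^{\Theta(1)}}$.

The lower bound is unconditional within the query models, but it is not a lower bound for all algorithms. The hard process has nonlinear rules, so it does not contradict results for linear rules. It has bounded in-degree and unbounded out-degree, as [1] allows.

### B. Organization

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV gives the two structural facts behind our results, which are stated in Sec. V and proved in Sec. VI. Sec. VII lists what remains open.

## II. Related Literature

### A. Data Driven Applications

Directed information and related entropies are widely used to infer influence [7]. Latent common causes can make influence unidentifiable [8], and feedback control can create unexpected independences [9]. In our example the graph is identifiable from a short trajectory, and the obstacle is computational.

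### B. Analytical Guarantees

The greedy methods of [1]–[3] assume non-degeneracy, and the guarantees in [10], [11] concern linear or generalized linear rules. Gaitonde, Moitra and Mossel [12] avoid the parity barrier using the asynchronous updates of Glauber dynamics. Our updates are synchronous, as in [1].

Monotonicity removes the parity barrier for juntas under product distributions [4] and for ferromagnetic restricted Boltzmann machines [5]. Smoothing removes it for juntas under bounded-degree Markov random fields [13]. On the negative side, the statistical query bound of [14] uses a non-monotone model. The hardness results of [15], [16] for threshold dynamics allow arbitrary example configurations, which need not come from a noisy trajectory.

The closest lower bound is that of Dachman-Soled et al. [17], who use monotone functions with little low-degree Fourier mass to prove hardness of *agnostic* learning. There, the labels need not follow a monotone rule. Here every variable must follow one, and the process must generate its own hard input distribution. We know of no earlier lower bound of this kind.

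We borrow several ideas:

- random monotone DNF formulas [18], [19];
- the freedom of monotone functions on a slice of the cube [20];
- masking against a bounded number of probes [21];
- the Rogers–Pitman criterion for Markov functions [22];
- topological constructions of equal-weight quadratures [23];
- cross-correlation of residuals [25].

## III. Model

Let $|V|=n$ and let $d$ be the memory. For $S\subseteq V\times[d]$, write $Y_S[t]=(Y_u(t-s))_{(u,s)\in S}$. Node $v$ has a *parent set* $\mathcal P_v\subseteq V\times[d]$ of size at most $k$ and a nondecreasing rule $f_v:\{0,1\}^{\mathcal P_v}\to[\delta,1-\delta]$. Given the history $\mathcal F_{t-1}$, the bits $Y_v(t)$ are independent with means

$$X_v(t)=f_v(Y_{\mathcal P_v}[t]).$$

For each parent, there is a configuration of the other parents at which flipping it changes $f_v$ by at least $\alpha$. The influence graph has an edge $(u,v)$ if $(u,s)\in\mathcal P_v$ for some $s$. We call this a *monotone process* and treat $k,d,\delta,\alpha$ as constants. It includes the one-bit model of [1], once the independent fluctuations there are averaged out.

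The *feedback degree* is the least $\kappa$ for which the nodes can be ordered so that every $v$ has at most $\kappa$ parents $(u,s)$ with $u$ strictly after $v$. Thus $\kappa\le k$, and $\kappa=0$ when the only directed cycles are self-loops.

**The learning problem:** Given $Y(1-2d),\dots,Y(T)$, whose first $d$ values are arbitrary, recover every $\mathcal P_v$.

For lower bounds, an algorithm accesses the stationary process through adaptive queries of two kinds.

- A *marginal query* names a set $U$ of at most $\sqrt n$ nodes. It returns the exact law of $(Y_U(t))_{t\in\mathbb Z}$, and hence every entropy and conditional independence among these nodes.
- A *statistical query* [24] names a $[-1,1]$-valued function of all nodes over a window of consecutive times. It returns the expectation up to a stated tolerance.

A *common-cause process* consists of a stationary finite Markov chain $W(t)$ and numbers $\mu_w$. Given $W$, all bits $Y_v(t)$ are independent Bernoulli$(\mu_{W(t-1)})$. No node influences any other in such a process.

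## IV. Useful Mathematical Structures

Let $\xi_u(t)=Y_u(t)-X_u(t)$ be the fresh noise at node $u$. Under monotonicity, this noise always leaves a trace on the children of $u$.

**Lemma 1.** If $(u,s)\in\mathcal P_v$ and $t\ge1$, then
$$\mathbb E[\xi_u(t-s)Y_v(t)\mid\mathcal F_{t-d-1}]\ge\alpha\delta^k/2.$$

*Proof.* Generate each bit by comparing its mean with an independent uniform variable. Let $X_v^i(t)$ be the parameter obtained when $Y_u(t-s)$ is set to $i$ and all other uniform variables are kept. The left side equals the conditional expectation of
$$X_u(t-s)\,(1-X_u(t-s))\,(X_v^1(t)-X_v^0(t)).$$
The first two factors have product at least $\delta/2$, and the last is nonnegative by monotonicity. With probability at least $\delta^{k-1}$, the uniform variables of the other parents force those parents, in both copies, into a configuration where the last factor is at least $\alpha$. ∎

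So a node whose parameter can be predicted gives away its children. To stay hidden, a set of nodes must mask its parameters with a secret that is renewed at every step. The next lemma reduces this requirement to a one-step identity.

Let $d=1$ and $H\subset V$. Let $L$ map $\{0,1\}^H$ onto a finite set of *states*, partitioned into *levels*. Write $L(t)=L(Y_H(t))$ and let $W(t)$ be its level. Suppose that
$$X_u(t+1)=p_u(L(t))\quad(u\in H),\qquad X_v(t+1)=\mu_{W(t)}\quad(v\notin H),\tag{1}$$
with all values in $(0,1)$.

**Lemma 2.** Suppose there are distributions $\lambda_w$ on the states of each level $w$, and a stochastic matrix $\mathsf K$, with the following property. Draw $\ell\sim\lambda_w$, and then independent bits $Y_u$, $u\in H$, with means $p_u(\ell)$. For every $R\subseteq H$ with $|R|\le r$ and every state $\ell'$ of level $w'$,
$$\mathbf P(Y_R=y,\ L(Y)=\ell')=\mathrm{Ber}(\mu_w)^{\otimes R}(y)\,\mathsf K(w,w')\,\lambda_{w'}(\ell').\tag{2}$$
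Then, in stationarity, $(W(t),Y_U(t))_{t\in\mathbb Z}$ is a common-cause process with kernel $\mathsf K$ whenever $|U\cap H|\le r$.

*Proof.* Let $\varpi$ be stationary for $\mathsf K$. By (2) with $R=\emptyset$, the stationary law of $L(t)$ is $\sum_w\varpi(w)\lambda_w$. By induction on $T$ using (2), the probability of levels $w_0,\dots,w_T$, values $y_1,\dots,y_T$ of $Y_R$, and final state $\ell$ is
$$\varpi(w_0)\prod_{t=1}^T\Big[\mathsf K(w_{t-1},w_t)\,\mathrm{Ber}(\mu_{w_{t-1}})^{\otimes R}(y_t)\Big]\lambda_{w_T}(\ell).$$
Sum over $\ell$. Given the trajectory of $H$, the bits outside $H$ are independent with the required means. ∎

## V. Algorithm and Lower Bound

Write $\langle\cdot\rangle$ for the average over $t=1,\dots,T$. For $S\subseteq V\times[d]$, let $\hat f_{v,S}(z)$ be the empirical mean of $Y_v(t)$ over the times with $Y_S[t]=z$, or $0$ if there are none. Put
$$\mathrm{loss}_v(S)=\big\langle(Y_v(t)-\hat f_{v,S}(Y_S[t]))^2\big\rangle,\qquad \tau=\alpha\delta^k/4.$$

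The algorithm uses residuals in place of the noise in Lemma 1. It does not know which residuals are accurate, so it uses only those that are nearly orthogonal to all others.

**Algorithm 1** (with an upper bound $\kappa$ on the feedback degree). Start with $S_v=\emptyset$ for all $v$, and repeat the following $n$ times.

1. Compute the residuals $e_u(t)=Y_u(t)-\hat f_{u,S_u}(Y_{S_u}[t])$ for $1-d\le t\le T$.
2. Call $u$ *clean* if $|\langle e_u(t)e_{u'}(t)\rangle|\le\tau^2/4$ for all $u'\ne u$.
3. For each $v$, let $C_v$ consist of $\{v\}\times[d]$ and all $(u,s)$ with $u$ clean and $\langle e_u(t-s)Y_v(t)\rangle\ge\tau$.
4. For each $v$, let $S_v$ minimize $\mathrm{loss}_v(S)$ subject to $|S|\le k$ and $|S\setminus C_v|\le\kappa$.

Output the elements of $S_v$ whose flip changes $\hat f_{v,S_v}$ by more than $\alpha/2$ at some configuration.

**Theorem 1.** There is $C=C(k,d,\delta,\alpha)$ such that, if $T\ge C\log(n/\gamma)$, Algorithm 1 recovers all parent sets of any monotone process of feedback degree at most $\kappa$ with probability at least $1-\gamma$. It runs in time $O(n^{\kappa+3}T)$.

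Taking $\kappa=k$ shows that $O(\log n)$ steps determine the graph of every monotone process. The next two theorems show that the exponent must grow with $\kappa$.

**Theorem 2.** Let $r$ be sufficiently large and $k=6r^{1452}$. For every $n>k$, there are a monotone process with $d=1$ and a set $H$ of $k$ nodes with the following properties. The rules, and hence $\alpha$, do not depend on $n$.

(a) Every edge starts in $H$, and every node outside $H$ has a parent. All rules take values in $[\frac12-\frac1r,\frac12+\frac1r]$.

(b) From any two initial states, the laws after two steps are within $r^{-2}$ in total variation. In particular, all eigenvalues other than $1$ have modulus at most $1/r$.

(c) There are a function $W(t)$ of $Y_H(t)$ and a common-cause law $\mathbf P_0$ such that, in stationarity, $(W(t),Y_U(t))_{t\in\mathbb Z}$ has the same law as under $\mathbf P_0$ whenever $|U\cap H|\le r$.

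**Theorem 3.** Relabel the nodes of this process uniformly at random. Consider a randomized algorithm that makes at most $n^{r/2}$ queries. Each may be a marginal query, or a statistical query with tolerance $n^{-r/4}$ and window length at most $(\log_3n)/(2k)$. There is a valid oracle against which the algorithm outputs a true edge with probability only $O_r(n^{-1/2})$.

In particular, the greedy algorithm of [1] fails on this process for every fixed threshold, even with exact entropies.

The proof of Theorem 1 also applies with stationary expectations in place of averages, and then Algorithm 1 uses $O(n^{\kappa+3})$ marginal queries. So for large $\kappa$, the optimal exponent lies between $\kappa^c$ and $\kappa+3$, for an absolute constant $c>0$.

## VI. Proofs

We first describe the construction and state its three ingredients as Lemmas 3–5. We then prove the theorems. The lemmas are proved in Sec. VI-A.

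In the construction, asymptotic notation refers to $r\to\infty$, with absolute constants. Set
$$N=r^{12},\qquad q=\sqrt N,\qquad m=N^{120},\qquad \eta=N^{-14},\qquad \epsilon=e^{-r^3}.$$
For $0\le w\le N$, let
$$\mu_w=\tfrac12+(2w-N)\eta,\qquad I_w=[\mu_w-\eta,\ \mu_w+\eta].$$
A *$w$-control* for a set of nodes is a vector with entries in $I_w$. It generates independent bits with these means. If $w<w'$, every $w$-control is coordinatewise at most every $w'$-control.

**Coins and states.** The core $H$ consists of $3N$ blocks of $2m$ nodes, so $|H|=k$. Each block determines one bit, its *coin*, through a nondecreasing function. The probability that a coin equals one is its *bias*.

The coins form three tiers $b^+,b^0,b^-\in\{0,1\}^N$. Let $A$ and $B$ count the ones in $b^+$ and $b^0$, and let $Z$ count the zeros in $b^-$. The first applicable row below defines the state and its level.

| Case | Condition | Level | State |
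|---|---|---|---|
| 1 | $A>q$ or $B>N-q$ | $N$ | $\top$ |
| 2 | $A=q$ | $N$ | $(N,b^+)$ |
| 3 | $Z>q$ or $B<q$ | $0$ | $\bot$ |
| 4 | $Z=q$ | $0$ | $(0,b^-)$ |
| 5 | otherwise | $B$ | $(B,b^0)$ |

States other than $\top$ and $\bot$ are *ordinary*. Every level that occurs has at least $\binom Nq\ge2^q$ ordinary states, and these carry the secret.

Order the states by level, with $\bot$ least, $\top$ greatest, and distinct ordinary states of one level incomparable. Let $\lambda_w$ give equal masses to the ordinary states of level $w$. At levels $0$ and $N$, it also gives mass $\epsilon/(1+\epsilon)$ to $\bot$ and $\top$ respectively.

**Schedules.** A *schedule* is a sequence $a_0<\dots<a_{N+1}$ in $(0,1)$ with
$$\nu:=a_0(1-a_0)\ge e^{-q},\qquad \nu N^{-3}\le a_{w+1}-a_w\le\nu N^{-9/4}.$$
A bias is *$w$-admissible* if it lies in $[a_w+\nu N^{-7},\,a_{w+1}-\nu N^{-7}]$. It is *in range* if it lies within $\nu N^{-9}$ of $[a_0,a_{N+1}]$.

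Each tier has its own schedule, and these terms apply coordinatewise to bias vectors. Let $\mathbf P_\theta$ be the law of independent coins with bias vector $\theta$. If $\theta,\theta'$ are in range, the probabilities for each coin differ by a factor $1+O(N^{-5/4})$. Hence
$$\mathbf P_\theta(b)/\mathbf P_{\theta'}(b)=1+O(N^{-1/4})\quad\text{for all }b.\tag{3}$$

**Lemma 3.** (a) The map from coins to states preserves order.

(b) There are schedules for the three tiers with the following property. Let $w$ be a level and $0\le\omega\le2N^{-3}$. Let $\Pi$ be a mixture of laws $\mathbf P_{\theta'}$, with each $\theta'$ in range and constant on tiers. Then there is a $w$-admissible $\theta$, constant on tiers, such that under $(1-\omega)\mathbf P_\theta+\omega\Pi$ the state has conditional law $\lambda_{w'}$ on every level $w'$.

At a fixed level $w$, write
$$\chi_S(y)=\prod_{u\in S}\frac{y_u-\mu_w}{\sqrt{\mu_w(1-\mu_w)}}.$$
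Note that $|\chi_S|\le2$ for $|S|\le r$.

**Lemma 4.** There are $\Delta=N^{-O(r)}$ and a power of two $Q=N^{O(r)}$, $Q\ge3N$, both depending only on $r$, such that the following holds. For every schedule there is a nondecreasing $\phi:\{0,1\}^{2m}\to\{0,1\}$ satisfying (a)–(c) for all $w$.

(a) Under every $w$-control, the bias of $\phi$ is within $\nu N^{-9}$ of $[a_w,a_{w+1}]$.

For any $w$-admissible $\theta$, put $\psi=(\phi-\theta)/\nu$, and define the moment vector of a $w$-control $p$ by
$$\Phi(p)=\big((\mathbb E_p\chi_S)_{1\le|S|\le r},\ (\mathbb E_p[\chi_S\psi])_{0\le|S|\le r}\big).$$

(b) Every vector of sup norm at most $\Delta$ is the average of $\Phi$ over a list of $Q$ $w$-controls.

(c) There are two lists of $Q$ $w$-controls, called *steady* and *corrective*. Every steady control gives bias exactly $\theta$, and the two averages satisfy
$$(1-N^{-2})\Phi^{\rm st}+N^{-2}\Phi^{\rm co}=0.$$

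We use the schedules of Lemma 3, and the same function $\phi$ for all blocks in a tier.

**Lemma 5.** Each state $\ell$ of each level $w$ can be assigned a $w$-control $p(\ell)$ for $H$ so that (2) holds for some $\mathsf K$. Moreover, every entry of $p(\bot)$ is $\mu_0-\eta$, and every entry of $p(\top)$ is $\mu_N+\eta$.

*Proof of Theorem 2.* Define the process by (1), with the controls of Lemma 5. The maps from bits to coins, from coins to states, and from states to controls all preserve order, so all rules are nondecreasing. Take the parents of a node to be the variables on which its rule depends. There are at most $k+1$ distinct rules, so $\alpha>0$ is independent of $n$.

All coin patterns occur, so the rule outside $H$ is nonconstant. All rule values are within $(N+1)\eta$ of $\frac12$. This proves (a).

The law of $Y(2)$ depends on the past only through the coins at time $1$. From any initial state, these coins are independent, and their biases are in range by Lemma 4(a). So (3) bounds the total variation distance by $O(r^{-3})$, which gives (b). Lemmas 5 and 2 give (c). ∎

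*Proof of Theorem 3.* Let the oracle answer according to $\mathbf P_0$ whenever that answer is valid. Fix the random seed of the algorithm and run it on the $\mathbf P_0$ answers. Its queries and output are then independent of the labeling. The tail of its output edge lies in $H$ with probability at most $k/n$. It therefore suffices to show that each fixed $\mathbf P_0$ answer is invalid with probability at most $k^{r+1}n^{-(r+1)/2}$.

For a marginal query, this follows from Theorem 2(c) and the bound $\mathbf P(|U\cap H|>r)\le(k|U|/n)^{r+1}$.

Consider a statistical query $F$ on the times $1,\dots,T$. Adjoin $W(0),\dots,W(T-1)$, and let $\mathcal L$ be the likelihood ratio of the true law to $\mathbf P_0$. It depends only on $W$ and $Y_H$. Since $\mu_w\in[\frac13,\frac23]$, we have $\mathcal L\le3^{kT}\le\sqrt n$, and so $\mathbb E_0\mathcal L^2\le\sqrt n$.

Under $\mathbf P_0$, node trajectories are independent given $W$. Take the orthogonal Hoeffding decompositions $F=\sum_UF_U$ and $\mathcal L=\sum_U\mathcal L_U$ over node sets, conditionally on $W$. By Theorem 2(c), $\mathcal L_\emptyset=1$, and every other $\mathcal L_U$ vanishes unless $U\subseteq H$ and $|U|>r$. By Cauchy–Schwarz,
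$$(\mathbb EF-\mathbb E_0F)^2\le\sqrt n\sum_{U\subseteq H,\ |U|>r}\mathbb E_0F_U^2.$$
Since $\sum_U\mathbb E_0F_U^2\le1$, the right side has mean at most $\sqrt n\,(k/n)^{r+1}$ over the labeling. Markov's inequality at the threshold $n^{-r/2}$ gives the claim. ∎

*Proof of Theorem 1.* Constants in this proof depend on $k,d,\delta,\alpha$. Fix a small constant $\zeta>0$.

For any bounded adapted sequence $G_t$, the differences $G_t-\mathbb E[G_t\mid\mathcal F_{t-d-1}]$ split into $d+1$ martingale difference sequences. Apply Azuma's inequality and a union bound over $n^{O(1)}$ sequences. With probability at least $1-\gamma$, all of the following hold.

- For all $|S|\le2k$, $z$ and $v$, we have $\langle\mathbf 1\{Y_S[t]=z\}\rangle\ge\delta^{2k}/2$ and $|\langle\xi_v(t)\mathbf 1\{Y_S[t]=z\}\rangle|\le\zeta$.
- For $u\ne u'$, we have $|\langle\xi_u(t)\xi_{u'}(t)\rangle|\le\zeta$.
- For $(u,s)\in\mathcal P_v$, we have $\langle\xi_u(t-s)Y_v(t)\rangle\ge2\tau-\zeta$, by Lemma 1.

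Consequently, for $|S|\le k$,
$$\mathrm{loss}_v(S)=\langle\xi_v^2\rangle+\langle(X_v-\hat f_{v,S})^2\rangle+O(\zeta).$$
Call $S$ *complete* for $v$ if it contains $\mathcal P_v$. In that case $\hat f_{v,S}=f_v+O(\zeta)$ uniformly. If $S$ omits a parent, compare two configurations of $S\cup\mathcal P_v$ that differ only in that parent and whose $f_v$ values differ by at least $\alpha$. This shows that the middle term is at least $\alpha^2\delta^{2k}/8$. For small $\zeta$, every complete set therefore has smaller loss than every incomplete set.

If $S_u$ is complete, then $e_u=\xi_u+O(\zeta)$ uniformly. For every $u'\ne u$,
$$\langle e_ue_{u'}\rangle=\langle\xi_u\xi_{u'}\rangle+\langle\xi_u(X_{u'}-\hat f_{u',S_{u'}})\rangle+O(\zeta)=O(\zeta).$$
So $u$ is clean, and $(u,s)\in C_v$ whenever $(u,s)\in\mathcal P_v$. By induction, after round $i$ the first $i$ nodes in the order defining $\kappa$ have complete sets. After $n$ rounds all sets are complete, and the last step keeps exactly the parents.

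For the running time, fix $v$ and $s$, and suppose that $M$ clean nodes pass the test in step 3. Apply Cauchy–Schwarz to the sum of their residuals. Shifting time by $s$ changes an average by at most $2d/T$, so
$$\tau^2M^2\le M+M^2(\tau^2/4+2d/T).$$
For $T\ge8d/\tau^2$, this gives $M\le2/\tau^2$. Thus $|C_v|=O(1)$, and each round takes time $O(n^2T+n^{\kappa+1}T)$. ∎

### A. Detailed Proofs

*Proof of Lemma 3.* (a) Raising coins cannot lower $A$ or $B$, and cannot raise $Z$. So case 1 is preserved. Case 2 either becomes case 1 or keeps the same $b^+$. Cases 4 and 5 cannot become case 3, and case 5 cannot become case 4. Within case 4, $b^-$ is unchanged. Within case 5, either $B$ increases or $b^0$ is unchanged.

(b) For $0\le s\le N+1$, put $\beta(s)=\frac12+sN^{-3}$. For $B\sim\mathrm{Bin}(N,\beta(s))$, define
$$U_+(s)=\frac{\mathbf P(B>N-q)}{\mathbf P(B\le N-q)},\qquad U_-(s)=\frac{\mathbf P(B<q)}{\mathbf P(q\le B\le N-q)}.$$
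Both equal $2^{-(1+o(1))N}$. The identity
$$\frac{d}{d\beta}\log\mathbf P(B\in J)=\frac{\mathbb E[B\mid B\in J]-N\beta}{\beta(1-\beta)}$$
gives $(\log U_\pm)'=\pm(2+o(1))N^{-2}$. Define $\sigma_\pm(s)\in(0,q/N)$ by
$$\mathbf P\big(\mathrm{Bin}(N,\sigma_\pm(s))=q\big)=U_\pm(s)/\epsilon.$$
On this interval the left side is increasing in $\sigma$, and its logarithm is $q\log\sigma+O(q\log N)$. So $\sigma_\pm=2^{-(1+o(1))q}$. The same identity gives $(\log\sigma_\pm)'=\pm(2+o(1))N^{-5/2}$. Hence the values of $\sigma_+$, $\beta$ and $1-\sigma_-$ at the integers are schedules. We use them for $b^+$, $b^0$ and $b^-$.

Give the tiers the biases $\sigma_+(s_+)$, $\beta(s_0)$ and $1-\sigma_-(s_-)$, where $s_0=w+\frac12$ and $|s_\pm-s_0|\le\frac14$. These are $w$-admissible. By independence,
$$\frac{\mathbf P_\theta(\text{case 1})}{\mathbf P_\theta(\text{case 2})}=\frac{U_+(s_0)+\mathbf P(A>q)}{\mathbf P(A=q)}=\epsilon\,\frac{U_+(s_0)}{U_+(s_+)}+2^{-\Omega(q)}.$$
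The same formula holds for cases 3 and 4, with $U_-,Z,s_-$ in place of $U_+,A,s_+$.

At the two ends of the interval for $s_\pm$, the relevant ratio is $\epsilon(1\pm(\frac12+o(1))N^{-2})$, with opposite signs. By (3), mixing in $\omega\Pi$ changes the ratios by factors $1+O(N^{-3})$. The first ratio does not depend on $s_-$. By the intermediate value theorem we can choose $s_+$, and then $s_-$, so that both ratios under the mixture equal $\epsilon$.

The mixture is invariant under permutations within tiers, so the ordinary states of each level have equal masses. ∎

*Proof of Lemma 4.* Divide the block into $m$ *data* nodes and $m$ *address* nodes. A bar denotes the average over data nodes. The address nodes will encode a number $a$. The data nodes will imitate a random coin of bias $F_a(\bar y)$, where
$$F_a(z)=a+\nu N^3(z-\tfrac12).$$
Let $\mathcal A_w$ be the grid dividing $[a_w,a_{w+1}]$ into $2^N$ equal parts, endpoints included.

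*Step 1: the data function.* Draw a sequence of independent uniform $N$-subsets of the data nodes, called *terms*. A term is satisfied if all its bits are one. For fixed $y$, this has probability $\pi(\bar y)$, where
$$\pi(z)=\prod_{i=0}^{N-1}\frac{zm-i}{m-i}.$$
For $a\in[a_0,a_{N+1}]$ and $|z-\frac12|\le N^{-12}$, put
$$\Lambda_a(z)=\left\lfloor\frac{-\log(1-F_a(z))}{-\log(1-\pi(z))}\right\rfloor.$$
Extend $\Lambda_a$ by its endpoint values outside this interval.

On the interval, $\pi=(1+o(1))2^{-N}$, $F_a(1-F_a)=(1+o(1))\nu$, and $-\log(1-F_a)\le NF_a$. So the numerator has logarithmic derivative in $z$ at least $N^2/2$, while that of the denominator is at most $3N$. Hence $\Lambda_a(z)$ is nondecreasing in both $a$ and $z$. It is also $O(N2^N)$.

Let $\phi_a(y)=1$ if one of the first $\Lambda_a(\bar y)$ terms is satisfied. This is nondecreasing in $a$ and $y$. For $\bar y$ in the interval, its mean over the terms is $F_a(\bar y)+O(2^{-N})$. Under any control, $\bar y$ leaves the interval with probability $e^{-\Omega(N^{96})}$.

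Under any control $p$, a fixed term is satisfied with probability $O(2^{-N})$. So changing one term changes $\mathbb E_p[\chi_S\phi_a]$ by $O(2^{-N})$. By McDiarmid's inequality, this expectation deviates from its mean by more than $2^{-N/3}$ with probability at most $2\exp(-\Omega(2^{N/3}/N))$.

Take a union bound over $w$, the grid values $a$, the data sets $S$ with $|S|\le r$, and the $2^m$ vertices of $I_w^m$. We can then fix the terms so that, for all these choices,
$$\mathbb E_p[\chi_S\phi_a]=\mathbb E_p[\chi_SF_a(\bar y)]+O(2^{-N/3}).\tag{4}$$
Both expectations are multilinear in $p$, so (4) holds for all $w$-controls.

*Step 2: the address.* For each pair $(w,a)$ with $a\in\mathcal A_w$, draw $2^N$ uniform *codewords* in $\{\pm1\}^m$. By Hoeffding's inequality and a union bound, we can fix them so that:

- every coordinate sum, and every inner product of distinct codewords, is at most $m/10$ in absolute value;
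- over the codewords of each pair, every nonconstant multilinear monomial of degree at most $2r+1$ has average at most $2^{-N/3}$ in absolute value.

A codeword $x'$ of $(w,a)$ *fires* on address bits $y'$ if
$$\sum_u(1+x'_u)(y'_u-\mu_w)\ge\eta m/2.$$
Let $a(y')$ be the largest value with a firing codeword, or $a_0$ if none fires. Define $\phi=\phi_{a(y')}$. This function is nondecreasing in all $2m$ bits.

The firing sum has mean at least $0.9\eta m$ under the control $\mu_w+\eta x'$ and under every control of higher level. It has mean at most $0.2\eta m$ under $\mu_w+\eta x''$ for any other codeword $x''$, and under every control of lower level.

Since $\eta^2m=N^{92}$, Hoeffding's inequality gives the following, each with probability at least $1-2^{-N}$. Every $w$-control yields $a(y')\in[a_w,a_{w+1}]$. The control $\mu_w+\eta x'$ yields $a(y')=a$ when $x'$ is a codeword of $(w,a)$.

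Together with (4), this proves (a). It follows that $\mathbb E_p|\psi|=O(1)$, and so $\|\Phi(p)\|_\infty=O(1)$.

Now fix $w$ and $\theta$. Put $\mu=\mu_w$ and $a_*=\theta-\nu N^3(\mu-\frac12)$. If the address part of $p$ is $\mu+\eta x'$ for a codeword $x'$ of $(w,a)$, then for every $S$ in the block with $|S|\le r$,
$$\mathbb E_p[\chi_S\psi]=\mathbb E_p\Big[\chi_S\Big(\frac{a-a_*}{\nu}+N^3(\bar y-\mu)\Big)\Big]+O(2^{-N/3}/\nu).\tag{5}$$

*Step 3: the convex hull of the moment vectors.* Let $x$ be uniform on $\{\pm1\}^{2m}$, and generate $y$ from the control $\mu+\eta x$. Then $y$ has independent Bernoulli$(\mu)$ bits, for which the $\chi_S$ are orthonormal. The operator $\mathcal Th=\mathbb E[h(x)\mid y]$ satisfies
$$\mathcal T\prod_{u\in S}x_u=\rho^{|S|}\chi_S,\qquad\rho=\eta/\sqrt{\mu(1-\mu)}.$$
Identify a moment vector $((c_S),(c'_S))$ with the pair of polynomials $h^*=1+\sum c_S\chi_S$ and $g^*=\sum c'_S\chi_S$. Let $\Psi_c$ correspond to the pair $(1,\,c(\bar y-\mu))$. We claim that, for $|c|\le N^5$, the convex hull of the vectors $\Phi(p)$ contains the sup-norm ball of radius $2\Delta$ about $\Psi_c$.

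Take a target $(h^*,g^*)$ within $3\Delta$ of $\Psi_c$, and set
$$h=\mathcal T^{-1}h^*,\qquad g=\mathcal T^{-1}\big(g^*-N^3(\bar y-\mu)h^*\big).$$
These polynomials have degree at most $r+1$. There are $N^{O(r)}$ monomials of such degree, and $\rho^{-r-1}=N^{O(r)}$. So, for a suitable $\Delta=N^{-O(r)}$, the absolute values of the coefficients of each of
$$h-1\qquad\text{and}\qquad g-(c-N^3)\mu(1-\mu)\bar x/\eta$$
sum to at most $N^{-9}$.

Call $x$ *typical* if $|\bar x|\le N^{-30}$. This fails with probability $e^{-\Omega(N^{60})}$, and typical $x$ satisfy $|g(x)|\le2N^{-9}$. Define $h_0,h_1$ by
$$h_0+h_1=h,\qquad a_wh_0+a_{w+1}h_1=a_*h+\nu g.$$
The point $a_*$ lies in $[a_w,a_{w+1}]$, at distance at least $\nu N^{-7}/2$ from both ends. So $h_0,h_1\ge0$ at typical $x$. The absolute values of their coefficients sum to $N^{O(1)}$.

For $i=0,1$, choose the data part of $x$ uniformly and the address part uniformly among the codewords of $(w,a_{w+i})$. Weight the control $\mu+\eta x$ by $h_i(x)$. Add these two measures, discard atypical $x$, and normalize. The result is a probability mixture of $w$-controls.

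To compute its moments, apply (5), restore the atypical $x$, and replace the codewords by uniform vectors. The last step is allowed because the integrands have degree at most $2r+1$ in the address coordinates. The total error is at most $2^{-N/4}$. The resulting moments are
$$\mathbb E[\chi_S\,h]\qquad\text{and}\qquad\mathbb E\big[\chi_S\,(g+N^3(\bar y-\mu)h)\big].$$
Conditioning on $y$ shows that these are the coefficients of $h^*$ and $g^*$.

So the compact convex hull comes within $2^{-N/4}<\Delta$ of every point of the ball of radius $3\Delta$. By the separating hyperplane theorem, it contains the ball of radius $2\Delta$.

*Step 4: equal weights.* Let $\Phi^*$ be within $\Delta$ of some $\Psi_c$ with $|c|\le N^5$. Let $D=N^{O(r)}$ be its dimension, and let $\mathbf e_i$ be the coordinate vectors. By Step 3 and Carathéodory's theorem, each $\Phi^*\pm\Delta\mathbf e_i$ is a convex combination of $D+1$ values of $\Phi$.

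For $\|z\|_\infty\le\Delta/D$, combine these points with weights $\frac1{2D}\pm\frac{z_i}{2\Delta}$. This writes $\Phi^*+z$ as a mixture of the moment vectors of $O(D^2)$ fixed controls, with weights continuous in $z$.

Place these controls on consecutive subintervals of $[0,1]$, with lengths equal to their weights. Average the resulting step function over each of $Q$ equal cells. This gives $Q$ $w$-controls that depend continuously on $z$. Only $O(D^2)$ cells contain a jump, so the average moment vector is $\Phi^*+z+E(z)$, with $E$ continuous and $\|E(z)\|_\infty=O(D^2/Q)$.

For sufficiently large $Q=N^{O(r)}$, the map $-E$ sends the cube $\|z\|_\infty\le\Delta/D$ into itself. Brouwer's theorem gives $z=-E(z)$, and then the average is exactly $\Phi^*$. Taking $c=0$ proves (b).

*Step 5: the steady list.* Choose the data part of $x$ uniformly among typical vectors. Let $a$ be the point of $\mathcal A_w$ nearest to $a_*-\nu N^3\eta\bar x$, and choose a uniform codeword of $(w,a)$ as the address part. By (5), the control $\mu+\eta x$ has bias $\theta+O(2^{-N/3})$.

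If the bias is too small, choose a data node with $x_u=-1$. Moving its entry to the other end of $I_w$ raises the bias by $2\nu N^3\eta/m+O(2^{-N/3})$. Both the bias and $\Phi$ are affine in this entry. So a fraction at most $2^{-N/4}$ of that move makes the bias exactly $\theta$, and it changes $\Phi$ by $O(2^{-N/4})$. A bias that is too large is corrected symmetrically.

Since $\mathcal T(\eta\bar x)=\rho^2(\bar y-\mu)$, the mean moment vector of this random control is within $O(2^{-N/4})$ of $\Psi_c$, where $c=N^3(1-\rho^2)$. The average of $Q$ independent copies has expected Euclidean error $O(\sqrt{D/Q})$. For sufficiently large $Q=N^{O(r)}$, some list therefore satisfies $\|\Phi^{\rm st}-\Psi_c\|_\infty\le\Delta N^{-2}$.

Finally, $-(N^2-1)\Phi^{\rm st}$ is within $\Delta$ of $\Psi_{-(N^2-1)c}$. Step 4 applied to this vector gives the corrective list. ∎

*Proof of Lemma 5.* Fix a level $w$. For a random $w$-control of $H$ and $|S|\le r$, write
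$$M_S(b)=\mathbb E\big[\chi_S(Y)\,\mathbf 1\{\text{the coins equal }b\}\big].$$
If $M_S=0$ for all $1\le|S|\le r$, then any $r$ bits are independent Bernoulli$(\mu_w)$ and independent of the coins. If, in addition, the coin law $M_\emptyset$ satisfies the conclusion of Lemma 3(b), then (2) follows.

We must achieve this using only the randomness in the state, which is too little to treat the blocks independently. Let $J(S)$ be the set of blocks that meet $S$, and let $S_j$ be the part of $S$ in block $j$.

*Step 1: a mask that uses little randomness.* Let $\theta$ be a $w$-admissible bias vector. Choose a set $C$ of at most $r$ blocks with
$$\mathbf P(C=J)=\sum_{J'\supseteq J,\ |J'|\le r}(-1)^{|J'\setminus J|}N^{-2|J'|}.$$
These numbers are nonnegative because $\sum_{i\ge1}(3/N)^i<1$. Möbius inversion gives $\mathbf P(C\supseteq J)=N^{-2|J|}$ for all $|J|\le r$, including $J=\emptyset$. So any $r$ blocks belong to $C$ independently, each with probability $N^{-2}$.

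Independently of $C$, give the blocks $2r$-wise independent uniform indices in $[Q]$. To do so, evaluate a uniform polynomial of degree less than $2r$ over $\mathbb F_Q$ at $3N$ distinct points. A block in $C$ uses the indexed entry of its corrective list for $\theta_j$. Every other block uses the indexed entry of its steady list.

Given $C$ and the indices, $M_S(b)$ factors over blocks. A block outside $C\cup J(S)$ contributes $\mathbf P_{\theta_j}(b_j)$ whatever its index, because every steady control has bias exactly $\theta_j$. At most $2r$ blocks remain, so their indices are independent.

A block in $C\setminus J(S)$ then also contributes $\mathbf P_{\theta_j}(b_j)$, since Lemma 4(c) forces the corrective list to have average bias $\theta_j$. Finally, average over $C\cap J(S)$. By Lemma 4(c), each block in $J(S)$ contributes zero. Thus
$$M_\emptyset=\mathbf P_\theta,\qquad M_S=0\quad(1\le|S|\le r).$$

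*Step 2: prescribing one moment.* Fix $S$ with $1\le|S|\le r$. For $j\in J(S)$, let $g_j:\{0,1\}\to\mathbb R$ satisfy $|g_j(b)|\le\Delta\,\mathbf P_{\theta_j}(b)/4$. Draw signs $\varsigma_j$, $j\in J(S)$, uniformly subject to their product being one.

By Lemma 4(b), block $j$ has a list with average bias $\theta_j$ and
$$\mathbb E[\chi_{S_j}\mathbf 1\{\phi=b\}]=\varsigma_jg_j(b),$$
while the corresponding moments of all other nonempty sets of size at most $r$ vanish. Use these lists, with independent indices, on $J(S)$. Independently, use Step 1 on the other blocks.

Averaging over the signs cancels every nonempty proper union of the sets $S_j$. Hence $M_\emptyset=\mathbf P_\theta$,
$$M_S(b)=\prod_{j\in J(S)}g_j(b_j)\prod_{j\notin J(S)}\mathbf P_{\theta_j}(b_j),\tag{6}$$
and all other moments of order at most $r$ vanish.

*Step 3: cancelling the extreme control.* Let $p^*$ have all entries equal to $\mu_w+\eta$ if $w=N$, and to $\mu_w-\eta$ otherwise. Its bias vector $\theta^*$ is constant on tiers, and its moments are
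$$M^*_S(b)=\prod_{j\in J(S)}c_{S,j}(b_j)\prod_{j\notin J(S)}\mathbf P_{\theta^*_j}(b_j),\qquad |c_{S,j}|\le2\,\mathbf P_{\theta_j^*}.$$

The vector $\theta^*$ need not be admissible, so we reach it by extrapolation. Let $\theta(s)$, $0\le s\le1$, move linearly from the midpoints of the intervals $[a_w,a_{w+1}]$ to $\theta^*$. By Lemma 4(a), $\theta(s)$ is $w$-admissible for $s\le1-N^{-3}$.

For a polynomial $P$ of degree at most $3N$, the Markov brothers' inequality gives $\max_{[0,1]}|P'|\le18N^2\max_{[0,1]}|P|$. It follows that $|P(1)|\le2\max_{[0,1-N^{-3}]}|P|$. By duality and Carathéodory's theorem, there are $3N+2$ points $s_i\in[0,1-N^{-3}]$ and reals $\omega_i$ such that
$$\sum_i|\omega_i|\le2,\qquad P(1)=\sum_i\omega_iP(s_i)\quad\text{for all such }P.\tag{7}$$

Let $G=N^{O(r)}$ be the number of pairs $(S,i)$ with $1\le|S|\le r$. Fix any $\epsilon_w\in[0,2\epsilon]$, and define a random control as follows. With probability $1-N^{-3}$, use Step 1 with a vector $\theta$ chosen below. For each pair $(S,i)$, with probability $N^{-3}/G$, use Step 2 at $\theta(s_i)$ with
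$$\prod_{j\in J(S)}g_j=-\frac{\epsilon_wN^3G\,\omega_i}{1-\epsilon_w}\prod_{j\in J(S)}c_{S,j}.$$
To obtain the $g_j$, distribute the modulus of the scalar equally among the at most $r$ factors, and put its sign in one of them. Each factor is scaled by at most $e^{-r^2}N^{O(1)}=o(\Delta)$, so Step 2 applies.

Now mix this random control, with weight $1-\epsilon_w$, and $p^*$, with weight $\epsilon_w$. Apply (7) to $P(s)=\prod_{j\notin J(S)}\mathbf P_{\theta_j(s)}(b_j)$ and use (6). This gives $M_S=0$ for all $1\le|S|\le r$.

The coin law has the form $(1-\omega)\mathbf P_\theta+\omega\Pi$, where $\omega\le2N^{-3}$ and $\Pi$ is as in Lemma 3(b). Neither $\omega$ nor $\Pi$ depends on $\theta$, so we can choose $\theta$ by that lemma.

*Step 4: reading the randomness from the state.* Apart from the weight $\epsilon_w$, all probabilities above are integer multiples of $1/Q_0$, where
$$Q_0=N^3G\cdot N^{2r}Q^{2r}(2Q)^r=N^{O(r^2)}.$$
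This number depends on neither $\epsilon_w$ nor $\theta$. So the random control of Step 3 is uniform on a list of length $Q_0$.

Split the ordinary states of level $w$ into $Q_0$ equal groups, leaving fewer than $Q_0$ over. Assign $p^*$ to the leftover states, and to $\top$ or $\bot$ if the level contains it. Let $\epsilon_w$ be the total $\lambda_w$-mass of these states. Then
$$\epsilon_w\le\epsilon+Q_02^{-q}\le2\epsilon.$$
Carry out Step 3 with this value, and assign the $Q_0$ list entries to the $Q_0$ groups. For $\ell\sim\lambda_w$, the control $p(\ell)$ has exactly the law of the mixture in Step 3, so (2) holds. ∎

## VII. Conclusion

Positive influence and fast mixing cannot replace the non-degeneracy assumption behind greedy graph learning. A monotone core can use feedback to renew a secret mask at every step, so that its influence looks exactly like a common external cause to any test involving few of its nodes. With bounded feedback, the graph of every monotone process can be learned from logarithmically many steps, with a running-time exponent independent of the in-degree and memory.

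Three questions remain open. We do not know whether the optimal exponent is linear in the feedback degree. We do not know whether hardness persists when out-degrees are also bounded. Finally, it would be valuable to derive the hardness from a standard computational assumption, such as sparse parity with noise.
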